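\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\boldsymbol{1}}

\title{Sharp Stability of the Average-Pressure Principle in Resin Transfer Moulding Under Perturbations of Darcy's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When resin fills a mould according to Darcy's law with a fixed mobility, the filled region is determined by the time averages of the gate pressures. Curing, heating and shear thinning make the mobility depend on the filling itself, and this exact path-independence is then lost. We prove that it survives with an error that is linear in the departure from Darcy's law. If the flux differs from a fixed Darcy flux by a relative amount $\eps$, then two pressure histories with the same averages fill the same region up to a volume $O(\eps)$. The departure may be any measurable function of space and time, may depend on the solution, and need only be small in a weighted mean. The permeability is merely measurable, the initial saturation is arbitrary, and no regularity of the flow front is assumed. An explicit example shows that the linear rate is optimal. It follows that constant injection policies are sufficient up to $O(\eps)$, and that the filled region is Lipschitz continuous in measure with respect to the permeability in $L^\infty$.
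\end{abstract}

\section{Introduction}

In resin transfer moulding (RTM), resin is driven from several gates through a dry fibre preform, and the gate pressures can be varied to steer the flow front. A controller must therefore, in principle, keep track of an entire pressure history. Wright et al.~\cite[Theorem 1]{Wright} showed that this is unnecessary for quasi-static Darcy flow with constant viscosity and a time-independent permeability: histories with equal time integrals produce equal filled regions. This gives their surrogate models a fixed number of inputs, and reduces their controllability test to a scan over constant pressures. The proof uses the Baiocchi transform, whose application to Hele-Shaw flow goes back to Elliott and Janovsk\'y~\cite{EJ} and Gustafsson~\cite{Gus}.

The transform requires the mobility (permeability divided by viscosity) to commute with integration in time. This fails when the viscosity changes unevenly through cure or temperature, effects which are singled out in~\cite{Wright} as obstacles to physical deployment. The resulting flows generally have no obstacle-problem formulation, a difficulty also met in the homogenisation of Hele-Shaw flow in time-dependent media~\cite{Pozar}. It is then natural to ask how much of the history the filled region remembers.

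The closest mathematical work concerns stability in measure for the stationary obstacle problem. Caffarelli~\cite{Caf} proved a square-root estimate for the Laplacian. Linear estimates are known when the operator is held fixed and the source term or boundary data vary; see Rodrigues~\cite{Rod}, Blank~\cite{Blank}, and Blank and LeCrone~\cite{BL}. Serfaty and Serra~\cite{SS} obtained differentiable dependence for regular free boundaries and smooth perturbations of the obstacle. Less is known when the leading coefficients vary roughly. Perturbations of the operator are treated in~\cite{Rod}, with square-root rates or without a rate (see the discussion in~\cite{BL}). Blank and Hao~\cite[Theorem 3.3]{BH} proved stability, without a rate, for measurable coefficients close to the identity in $L^2$. We know of no linear estimate for measurable perturbations of the coefficients, even in the stationary case. Such dependence on the permeability also matters in Bayesian inversion for RTM~\cite{IPT,CIT}.

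Here we prove a linear estimate for perturbations that may depend on space, time and the solution. It holds up to the mould boundary, and both before and after resin reaches the vent. The theorem of~\cite{Wright} is the case of zero perturbation. The proof draws on three classical ideas: sign test functions from $L^1$ theory~\cite{BS}, Moser's negative-power test functions~\cite{Moser}, and Bourgain's argument for the dimension of harmonic measure~\cite{Bourgain}. The main new step is to smooth the sign function at a height proportional to the time-integrated pressure, and to weight it by the capacitary potential of the set on which the two fillings disagree.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:result} describes the estimate and its consequences. Section~\ref{sec:example} shows that the rate is optimal, and Section~\ref{sec:con} discusses the scope of the result. The formal statements and their proofs are in Appendix~\ref{app:proof}, with supporting lemmas in Appendix~\ref{app:aux}.

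\section{Mathematical Modelling of Perturbed Filling}
\label{sec:model}

\subsection{Governing equations}

Let $D\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain. The gates $\Gamma_{\rm in}^1,\dots,\Gamma_{\rm in}^{n_g}$ and the vent $\Gamma_{\rm vent}$ are measurable subsets of $\partial D$ with pairwise disjoint closures. The gates have positive surface measure, and the vent may be empty. For $c\in\R_+^{n_g}$ we write $|c|=\sum_jc_j$, and $V(c)$ denotes the functions in $H^1(D)$ with trace $c_j$ on $\Gamma^j_{\rm in}$ and trace zero on the vent. Set $V_0=V(0)$; Poincar\'e's inequality holds on this space. We fix Lipschitz functions $0\le\zeta_j\le1$ equal to one on the $j$-th gate and to zero on the other gates and the vent.

The porosity $0<\phi\le1$ and the initial saturation $0\le\chi_0\le1$ are measurable functions of $s\in D$. We absorb the nominal viscosity into the permeability $K:D\to\R^{d\times d}$, which is measurable and satisfies
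\begin{equation}\label{eq:ell}
K\xi\cdot\xi\ge\lambda|\xi|^2,\qquad |K\xi|\le\Lambda|\xi|,\qquad\xi\in\R^d,
\end{equation}
for some $0<\lambda\le\Lambda$. Throughout, $C$ denotes a constant depending only on $D$, the gates, the vent, $\lambda$ and $\Lambda$. Integrals with no indicated domain are over $D$.

Let $a\in L^1(0,T;\R_+^{n_g})$ be a gate-pressure history, and put $\sigma(t)=\int_0^ta\,d\tau$. A \emph{filling} driven by $a$ consists of saturations $\chi(t)\in L^\infty(D)$, a pressure $p\in L^1(0,T;H^1(D))$ and a flux $q\in L^1(0,T;L^2(D;\R^d))$ such that
\begin{align}
&\chi_0=\chi(0)\le\chi(\tau)\le\chi(t)\le1 &&\text{for }0\le\tau\le t\le T,\label{eq:mono}\\
&p(t)\in V(a(t)),\quad p(t)\ge0,\quad p(t)(1-\chi(t))=0 &&\text{for a.e. }t,\label{eq:comp}\\
&\int\phi(\chi(t)-\chi_0)w=\int_0^t\!\!\int q\cdot\nabla w &&\text{for all }t\text{ and }w\in V_0,\label{eq:mass}\\
&{-q}\cdot\nabla p\ge\lambda|\nabla p|^2,\quad|q|\le\Lambda|\nabla p| &&\text{a.e.}\label{eq:law}
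\end{align}
Equation~\eqref{eq:mass} combines incompressibility, the wall condition and the Stefan condition. With $q=-K\nabla p$ and $\chi(t)=\one_{\Omega(t)}$, it is the weak form derived in~\cite[Appendix A]{Wright}.

No particular constitutive law is imposed. Condition~\eqref{eq:law} holds whenever $q=-M\nabla p$ with a mobility $M$ satisfying~\eqref{eq:ell}, however $M$ depends on position, time, temperature, cure or the flow itself. For every prescribed measurable $M(s,t)$ of this kind, a filling exists (Lemma~\ref{lem:exist}).

\subsection{The average-pressure prediction}

Given $\sigma\in\R_+^{n_g}$, there is a unique pair $(v_\sigma,\chi_\sigma)\in V(\sigma)\times L^\infty(D)$ such that
\begin{equation}\label{eq:ref}
\begin{gathered}
v_\sigma\ge0,\qquad\chi_0\le\chi_\sigma\le1,\qquad v_\sigma(1-\chi_\sigma)=0,\\
\int K\nabla v_\sigma\cdot\nabla w+\int\phi(\chi_\sigma-\chi_0)w=0,\qquad w\in V_0;
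\end{gathered}
\end{equation}
see Lemma~\ref{lem:ref}. This is the obstacle problem given by the Baiocchi transform. Thus $\chi_\sigma$ is the saturation that the ideal model predicts from the cumulative pressures alone.

\section{Stability of the Average-Pressure Parameterisation}
\label{sec:result}

\subsection{The linear estimate}

We measure the local departure from Darcy's law by
\[
\omega=\frac{|q+K\nabla p|}{|\nabla p|},
\]
with $\omega=0$ where $\nabla p=0$. For a finite exponent $N=N(d,\lambda,\Lambda)$, fixed in the proof, the \emph{defect} of the filling is
\begin{equation}\label{eq:defect}
\E(t)=\left(\frac1{1+|\sigma(t)|}\int_0^t\!\!\int\omega^N\frac{|\nabla p|^2}{|a(\tau)|}\,ds\,d\tau\right)^{1/N}.
\end{equation}
When $a(\tau)=0$ the pressure vanishes and the integrand is taken to be zero. The defect is a dissipation-weighted mean of $\omega$, and it is always at most $C\|\omega\|_{L^\infty}$. It can be small even when the mobility changes by an amount of order one in a small part of the flow.

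Our main result, Theorem~\ref{thm:main} in Appendix~\ref{app:proof}, is the following: \emph{every filling satisfies, at every time,}
\[
\int\phi\,\bigl|\chi(t)-\chi_{\sigma(t)}\bigr|\le C\bigl(1+|\sigma(t)|\bigr)\E(t).
\]
The left-hand side is the pore volume on which the prediction is wrong. The constant does not depend on the peak pressures or on how rapidly they are switched.

A viscosity that varies in time alone costs nothing. If $\mu(t)$ is measurable and bounded between positive constants, we may replace $(p,a)$ by $(p/\mu,a/\mu)$. The estimate then holds with $\sigma(t)=\int_0^ta/\mu\,d\tau$, and $\omega$ measures the departure from $q=-K\nabla p/\mu(t)$.

\subsection{Consequences for estimation and control}

Corollary~\ref{cor:K} shows that $\chi_\sigma$ is Lipschitz continuous as a function of $K\in L^\infty$. Hence the dry volume at a fixed time is locally Lipschitz in the race-tracking log-permeabilities used in~\cite{Wright}. In the maximum norm, the constant is independent of the number and shape of the race-tracking regions, and it is unaffected by merging fronts.

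Corollary~\ref{cor:const} bounds the benefit of time-varying control. Replacing any policy by its time average changes both the dry volume and the volume lost through the vent by at most a constant times the defects. For a resin with $\omega\le\eps$, a scan over constant pressures and filling times is therefore a complete controllability test for these two quantities, up to $O(\eps)$.

\section{Examples}
\label{sec:example}

\subsection{The linear rate is optimal}

Take $D=(0,1)^d$, with a gate on $s_1=0$ and a vent on $s_1=1$. Let $\phi=1$, $K=I$ and $\chi_0=\one_{\{s_1<1/8\}}$. Let $q=-M\nabla p$, where $M=(1+\eps)^{-1}I$ for $s_1<1/8$ and $1<t<2$, and $M=I$ otherwise. Then $\omega\le\eps$. We compare the histories
\[
a=\tfrac3{16}\one_{(0,2)},\qquad b=\tfrac3{16}\one_{(1,3)},
\]
which have the same integral over $(0,3)$. Each drives a filling with a flat front $s_1=\xi(t)$, for which $(\xi+\frac\eps8\one_{(1,2)})\xi'$ equals the gate pressure. Integrating gives
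\[
\xi(3)^2=\tfrac{49}{64}-\tfrac\eps4\bigl(\xi(2)-\xi(1)\bigr).
\]
Up to $O(\eps)$, the pair $(\xi(1),\xi(2))$ equals $(5/8,7/8)$ for $a$ and $(1/8,5/8)$ for $b$. Consequently
\[
|\Omega_a(3)\,\triangle\,\Omega_b(3)|=\frac\eps{28}+O(\eps^2).
\]
Exact path-independence thus fails. Moreover, no prediction based on the cumulative pressures can have error $o(\eps)$, even if $M$ is known.

\subsection{Volume cannot be replaced by distance}

Let $D$ be the unit ball in $\R^3$, with its whole boundary as a gate, and take $\phi=1$, $\chi_0=0$ and $\sigma=1/6$. For $K=I$ we have $v_\sigma=|s|^2/6$, so the front has just shrunk to the origin. For $K=(1-\eps)I$, the solution vanishes on a ball of radius $r$, outside which
\[
(1-\eps)v_\sigma=\frac{|s|^2}6+\frac{r^3}{3|s|}-\frac{r^2}2.
\]
The gate condition gives $3r^2-2r^3=\eps$. The front is therefore displaced by a distance of order $\sqrt\eps$.

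\section{Conclusion}
\label{sec:con}

The time-averaged gate pressures determine the filled region up to an error proportional to the departure from Darcy's law, and this order is best possible. The average-pressure parameterisation can therefore be used with a controlled error when the mobility evolves during filling.

The result has some limits. As in~\cite{Wright}, the pressure is uniform on each gate, and gravity, capillarity and the pressure of trapped air are neglected. The constants $N$ and $C$ come from elliptic regularity theory and have not been optimised. Finally, we estimate volumes, including the volume lost through the vent, and make no claim about the instant of first contact with the vent.

\appendix

\section{Proof of the stability theorem}
\label{app:proof}

The proof uses Lemmas~\ref{lem:ref}--\ref{lem:level}, which are established independently in Appendix~\ref{app:aux}.

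\begin{theorem}[Linear stability of path-independence]
\label{thm:main}
In the setting of Section~\ref{sec:model}, there are constants $N=N(d,\lambda,\Lambda)$ and $C$ such that the following holds. For every filling and every $0<t\le T$, with $\sigma=\sigma(t)$,
\begin{equation}\label{eq:main}
\int\phi\,|\chi(t)-\chi_\sigma|+\Bigl\|\int_0^tq\,d\tau+K\nabla v_\sigma\Bigr\|_{L^2(D)}\le C(1+|\sigma|)\,\E(t),
\end{equation}
and $\E(t)\le C\|\omega\|_{L^\infty(D\times(0,t))}$. In particular, if two fillings start from $\chi_0$ and their histories satisfy $\int_0^ta\,d\tau=\int_0^tb\,d\tau=\sigma$, then
\begin{equation}\label{eq:two}
\int\phi\,|\chi_a(t)-\chi_b(t)|\le C(1+|\sigma|)\bigl(\E_a(t)+\E_b(t)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $\alpha\in(0,1/16]$ be the exponent in Lemma~\ref{lem:level}, and set $\gamma=\alpha/2$ and $N=8/\gamma$. The bound on $\E(t)$ follows from Lemma~\ref{lem:energy}(b), and \eqref{eq:two} follows from~\eqref{eq:main} by the triangle inequality.

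\emph{Step 1: normalisation.} Put $L=1+|\sigma|$ and $r(\tau)=|a(\tau)|+1/t$. The map $\tau\mapsto L^{-1}\int_0^\tau r$ from $[0,t]$ onto $[0,1]$ is absolutely continuous and has a Lipschitz inverse. Use it as the new time, and replace $(p,q,a,\phi)$ by $(p/r,q/r,a/r,\phi/L)$. The result is a filling on $[0,1]$ with $|a|\le1$. The pair in~\eqref{eq:ref} becomes $(v_\sigma/L,\chi_\sigma)$, and the left-hand side of~\eqref{eq:main} is divided by $L$. Since $r$ dominates the original $|a|$, the new integral $\int_0^1\!\int\omega^N|\nabla p|^2$ is at most $\E(t)^N$.

We may therefore assume that $t=1$ and $|a|\le1$. It suffices to bound the left-hand side of~\eqref{eq:main} by $C\eps$ for every $\eps>0$ such that $\hat\omega=\omega/\eps$ satisfies
\begin{equation}\label{eq:norm}
\int_0^1\!\!\int\hat\omega^N|\nabla p|^2\le1.
\end{equation}

\emph{Step 2: the error equation.} Write $\chi=\chi(1)$, $v=v_\sigma$ and $f=\phi(\chi_\sigma-\chi_0)$, and set
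\[
u=\int_0^1p\,d\tau,\quad y=v-u,\quad e=q+K\nabla p,\quad F=\int_0^1e\,d\tau,\quad G=\int_0^1\hat\omega|\nabla p|\,d\tau.
\]
Then $y\in V_0$ and $|F|\le\eps G$. Lemma~\ref{lem:energy}(b) gives $0\le p,u,v\le1$, and together with~\eqref{eq:norm} it gives $\|G\|_{L^2}\le C$. By~\eqref{eq:mono} and~\eqref{eq:comp}, $u(1-\chi)=0$. Hence
\begin{equation}\label{eq:signs}
u=0\ \text{ on }\{\chi<\chi_\sigma\},\qquad v=0\ \text{ on }\{\chi>\chi_\sigma\}.
\end{equation}
Combining~\eqref{eq:mass} with~\eqref{eq:ref}, we obtain
\begin{equation}\label{eq:err}
\int\phi(\chi_\sigma-\chi)w=-\int(K\nabla y+F)\cdot\nabla w,\qquad w\in V_0.
\end{equation}
For $w=y$ the left-hand side is non-negative by~\eqref{eq:signs}, so $\lambda\|\nabla y\|_{L^2}\le\|F\|_{L^2}\le C\eps$. As $\int_0^1q\,d\tau+K\nabla v=K\nabla y+F$, this bounds the second term in~\eqref{eq:main}.

The first term is at most $|D|$. We may thus assume $\eps\le\eps_0$, where $\eps_0\le1/2$ is chosen at the end of the proof. Define
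\[
\delta=\eps^{1/\alpha},\qquad z=v+\delta,\qquad P(\tau)=p(\tau)+z,
\]
and note that $\delta^{-\gamma}=\eps^{-1/2}$. By Lemma~\ref{lem:level},
\begin{equation}\label{eq:flevel}
\int_{\{v\le\delta\}}f\le C\eps,\qquad\int fz^{-\gamma}\le C\sum_{k\ge0}2^{k\gamma}2^{-k\alpha}\le C.
\end{equation}
Considering separately the cases $\hat\omega^4\le(p+\delta)^{-\gamma/2}$ and $(p+\delta)^{-1}<\hat\omega^{8/\gamma}$, we find
\[
\hat\omega^4(p+\delta)^{\gamma-1}\le(p+\delta)^{\gamma/2-1}+1+\hat\omega^N.
\]
Since $P\ge p+\delta$, Lemma~\ref{lem:energy} and~\eqref{eq:norm} now give
\begin{equation}\label{eq:J}
\int_0^1\!\!\int(1+\hat\omega^4)P^{\gamma-1}|\nabla p|^2+\int z^{\gamma-1}|\nabla z|^2\le C.
\end{equation}

\emph{Step 3: the potential of the disagreement set.} Let $\rho(s)=\operatorname{dist}(s,\partial D)$, and put
\[
A=\{\chi\ne\chi_\sigma\}\cap\{\rho>\eps\},\qquad\mathcal K=\{w\in V_0:w\ge1\text{ a.e. on }A\}.
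\]
The set $\mathcal K$ is closed and convex, and contains $\min(1,\rho/\eps)$. A variational inequality for a bounded coercive bilinear form is solvable on such a set~\cite[Chapter II]{KS}. Hence there is $\psi\in\mathcal K$ for which the linear functional
\[
\ell(w):=\int K\nabla w\cdot\nabla\psi
\]
satisfies $\ell(w-\psi)\ge0$ for all $w\in\mathcal K$. The choices $w=\min(\psi,1)$ and $w=\max(\psi,0)$ show that $0\le\psi\le1$, so $\psi=1$ on $A$. The choice $w=\min(1,\rho/\eps)$ gives $\ell(\psi)\le C\eps^{-2}$. The choice $w=\psi+w_2-w_1$ gives
\begin{equation}\label{eq:order}
\ell(w_1)\le\ell(w_2)\quad\text{whenever }w_1,w_2\in V_0\text{ and }w_1\le w_2\text{ a.e. on }A.
\end{equation}
We shall estimate the finite quantity
\[
X=\int\phi|\chi-\chi_\sigma|+\ell(|y|),
\]
both terms of which are non-negative. By~\eqref{eq:signs}, $u+v=|y|$ on $A$. Therefore~\eqref{eq:order} yields
\begin{equation}\label{eq:lP}
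0\le\ell(\psi z)\le\int_0^1\ell(\psi P)\,d\tau=\ell\bigl(\psi(u+v+\delta)\bigr)=\ell(|y|)+\delta\ell(\psi)\le\ell(|y|)+C\delta^\gamma,
\end{equation}
where the last step uses $\delta^{1-\gamma}\le\eps^2$.

\emph{Step 4: a weighted energy bound.} For $Z\in H^1(D)\cap L^\infty(D)$ with $Z\ge\delta$, set
\[
I(Z)=\int\psi^2Z^{-1-\gamma}|\nabla Z|^2+\int Z^{1-\gamma}|\nabla\psi|^2.
\]
We claim that
\begin{equation}\label{eq:I}
I(z)+\int_0^1I(P)\,d\tau\le C(1+\delta^{-\gamma}X).
\end{equation}
When the gradients in the next expression are expanded, the mixed terms cancel:
\[
-\int K\nabla Z\cdot\nabla(\psi^2Z^{-\gamma})+\frac{2\,\ell(\psi Z^{1-\gamma})}{1-\gamma}
=\gamma\int\psi^2Z^{-1-\gamma}K\nabla Z\cdot\nabla Z+\frac2{1-\gamma}\int Z^{1-\gamma}K\nabla\psi\cdot\nabla\psi.
\]
Using $Z^{1-\gamma}\le\delta^{-\gamma}Z$ and~\eqref{eq:order}, we deduce
\begin{equation}\label{eq:IZ}
\gamma\lambda I(Z)\le-\int K\nabla Z\cdot\nabla(\psi^2Z^{-\gamma})+4\delta^{-\gamma}\ell(\psi Z).
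\end{equation}
For $Z=z$, the first term on the right equals $\int f\psi^2z^{-\gamma}$ by~\eqref{eq:ref}. The bound on $I(z)$ then follows from~\eqref{eq:flevel} and~\eqref{eq:lP}.

For $Z=P(\tau)$, put $W=\psi^2P^{-\gamma}$ and $W_0=\psi^2z^{-\gamma}$. These belong to $V_0$ and agree on $\{p(\tau)=0\}$, so Lemma~\ref{lem:energy}(a) gives $\int q\cdot\nabla W=\int q\cdot\nabla W_0$ for a.e.\ $\tau$. Since $-K\nabla P=q-K\nabla v-e$, it follows that
\begin{equation}\label{eq:three}
-\int K\nabla P\cdot\nabla W=\int q\cdot\nabla W_0+\int fW-\int e\cdot\nabla W.
\end{equation}
The function $W_0$ does not depend on time, and $\phi(\chi-\chi_0)\le f+\phi|\chi-\chi_\sigma|$. Thus~\eqref{eq:mass} and~\eqref{eq:flevel} give
\[
\int_0^1\!\!\int q\cdot\nabla W_0=\int\phi(\chi-\chi_0)W_0\le C+\delta^{-\gamma}X.
\]
The second term in~\eqref{eq:three} is at most $\int fz^{-\gamma}\le C$. For the third, observe that $\int P^{1+\gamma}|\nabla W|^2\le8I(P)$. Young's inequality gives
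\[
\int|e||\nabla W|\le\frac{\gamma\lambda}2I(P)+C\int|e|^2P^{-1-\gamma},
\]
and by~\eqref{eq:J},
\[
\int_0^1\!\!\int|e|^2P^{-1-\gamma}\le\eps^2\delta^{-2\gamma}\int_0^1\!\!\int\hat\omega^2P^{\gamma-1}|\nabla p|^2\le C\eps.
\]
We absorb $\frac{\gamma\lambda}2I(P)$ into the left-hand side of~\eqref{eq:IZ}, integrate in time and use~\eqref{eq:lP}. This proves~\eqref{eq:I}.

\emph{Step 5: the sign test function.} Define
\[
\theta=\min\Bigl(1,\frac{y_+}{\eps z}\Bigr),\qquad S=\{0<y<\eps z\},\qquad w=\psi(2\theta-1)\in V_0.
\]
On $\{\chi>\chi_\sigma\}$ we have $y\le0$, and so $\theta=0$. On $\{\chi<\chi_\sigma\}$ we have $y=v$ and $\phi|\chi-\chi_\sigma|\le f$. There $\theta=1$ wherever $v\ge\delta$, because $\eps\le1/2$. Since $D$ is Lipschitz, $|\{\rho\le\eps\}|\le C\eps$. Together with $|w|\le1$ and~\eqref{eq:flevel}, these facts give
\begin{equation}\label{eq:lhs}
\int\phi(\chi_\sigma-\chi)w\ge\int\phi|\chi-\chi_\sigma|-C\eps.
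\end{equation}
On the right-hand side of~\eqref{eq:err}, we write $\nabla w=2\psi\nabla\theta+(2\theta-1)\nabla\psi$ and treat the two parts in turn.

Outside $S$ we have $\nabla\theta=0$ a.e. On $S$ we have $\nabla y=\eps(z\nabla\theta+\theta\nabla z)$, and hence
\begin{equation}\label{eq:strip}
-(K\nabla y+F)\cdot\nabla\theta\le-\eps\lambda z|\nabla\theta|^2+\eps(\Lambda|\nabla z|+G)|\nabla\theta|\le C\eps\,\frac{|\nabla z|^2+G^2}z.
\end{equation}
For the other part, let $Y=|y|-\eps z(2\theta-\theta^2)\in V_0$. This equals $-y$ on $\{y\le0\}$, equals $\eps z(\theta^2-\theta)$ on $S$, and equals $y-\eps z$ on $\{y\ge\eps z\}$. On each of the three sets,
\[
(2\theta-1)\nabla y=\nabla Y+\eps\theta^2\nabla z\quad\text{a.e.}
\]
Moreover $Y\ge|y|-\eps\psi z$ on $A$, so~\eqref{eq:order} and~\eqref{eq:lP} give $\ell(Y)\ge\frac12\ell(|y|)-C\eps$. Therefore
\begin{equation}\label{eq:cut}
-\int(2\theta-1)(K\nabla y+F)\cdot\nabla\psi\le-\tfrac12\ell(|y|)+C\eps+C\eps\int(|\nabla z|+G)|\nabla\psi|.
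\end{equation}
Inserting~\eqref{eq:lhs}--\eqref{eq:cut} into~\eqref{eq:err}, we arrive at
\begin{equation}\label{eq:X}
X\le C\eps\left(1+\int(|\nabla z|+G)|\nabla\psi|+\int_S\psi\,\frac{|\nabla z|^2+G^2}z\right).
\end{equation}

\emph{Step 6: closing the estimate.} The terms containing $\nabla z$ satisfy
\[
|\nabla z||\nabla\psi|+\frac{\psi|\nabla z|^2}z\le2z^{\gamma-1}|\nabla z|^2+z^{1-\gamma}|\nabla\psi|^2+\psi^2z^{-1-\gamma}|\nabla z|^2.
\]
Similarly,
\[
G|\nabla\psi|\le\int_0^1\bigl(\hat\omega^2P^{\gamma-1}|\nabla p|^2+P^{1-\gamma}|\nabla\psi|^2\bigr)\,d\tau.
\]
On $S$ we have $u<v$, so $\int_0^1P\,d\tau=u+z\le2z$. The Cauchy--Schwarz inequality in time then gives, on $S$,
\[
\frac{\psi G^2}z\le2\int_0^1\frac{\psi\hat\omega^2|\nabla p|^2}P\,d\tau\le\int_0^1\bigl(\hat\omega^4P^{\gamma-1}+\psi^2P^{-1-\gamma}\bigr)|\nabla p|^2\,d\tau.
\]
Finally, $\int\psi^2P^{-1-\gamma}|\nabla p|^2\le2I(P)+2I(z)$, because $\nabla p=\nabla P-\nabla z$ and $P\ge z$. Every integral in~\eqref{eq:X} is thus controlled by~\eqref{eq:J} and~\eqref{eq:I}, and
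\[
X\le C\eps(1+\delta^{-\gamma}X)=C\eps+C\sqrt\eps\,X.
\]
Choosing $\eps_0$ with $C\sqrt{\eps_0}\le1/2$ gives $X\le2C\eps$, which completes the proof.
\end{proof}

\begin{remark}
If $q=-K\nabla p$, the defects vanish and~\eqref{eq:two} gives $\chi_a(t)=\chi_b(t)$ a.e., which is the conclusion of~\cite[Theorem 1]{Wright}. Uniqueness for the perturbed flow is not needed, since the estimate holds for every filling. As $\chi_0$ is arbitrary, the theorem can also be restarted from any intermediate time with the same constants.
\end{remark}

We next check that fillings exist for time-dependent mobilities. The argument is the usual implicit time discretisation, as in~\cite{AL}.

\begin{lemma}[Existence]
\label{lem:exist}
If $M(s,t)$ is measurable and satisfies~\eqref{eq:ell}, then every $a\in L^1(0,T;\R^{n_g}_+)$ drives a filling with $q=-M\nabla p$.
\end{lemma}

\begin{proof}
By the invertible change of variables in Step 1, we may assume $T=1$ and $|a|\le1$. Let $1/h$ be a positive integer, and let $M^i,a^i$ be the averages of $M,a$ over $((i-1)h,ih]$. Starting from $\chi^0=\chi_0$, let $(hp^i,\chi^i)$ solve~\eqref{eq:ref} with $(K,\chi_0,\sigma)$ replaced by $(M^i,\chi^{i-1},ha^i)$. Testing with $p^i-\sum_ja^i_j\zeta_j$ gives
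\[
h\|\nabla p^i\|_{L^2}^2\le Ch+C\int\phi(\chi^i-\chi^{i-1}).
\]
Denote the piecewise constant interpolants by $p_h,\chi_h,M_h$. Along a subsequence, $p_h\rightharpoonup p$ in $L^2(0,1;H^1)$ and $M_h\to M$ boundedly a.e. Hence $M_h\nabla p_h\rightharpoonup M\nabla p$ in $L^2$, and $0\le p(t)\in V(a(t))$ for a.e.\ $t$.

Since $\phi V_0$ is dense in $L^2(D)$, the summed discrete equations show that $\chi_h(t)$ converges weakly for every $t$. The limit satisfies~\eqref{eq:mono} and~\eqref{eq:mass}. We also have $(1-\chi_h(t))\int_0^tp_h\,d\tau=0$, and the integral converges strongly in $L^2(D)$ by Rellich's theorem. As $p\ge0$, it follows that $(1-\chi(t))\int_{t-\eta}^tp\,d\tau=0$ for $0<\eta<t$. Dividing by $\eta$ and letting $\eta\to0$ at Lebesgue points gives~\eqref{eq:comp}.
\end{proof}

\begin{corollary}[Lipschitz dependence on the permeability]
\label{cor:K}
Let $K$ and $K'$ be measurable and satisfy~\eqref{eq:ell}, and let $\chi_\sigma$ and $\chi'_\sigma$ be the corresponding saturations in~\eqref{eq:ref}. Then
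\[
\int\phi|\chi_\sigma-\chi'_\sigma|\le C(1+|\sigma|)\|K-K'\|_{L^\infty(D)}.
\]
\end{corollary}

\begin{proof}
Take a filling on $[0,1]$ with $a\equiv\sigma$ and $q=-K'\nabla p$. Its defect relative to $K'$ is zero, so $\chi(1)=\chi'_\sigma$ by Theorem~\ref{thm:main}. Relative to $K$ it has $\omega\le\|K-K'\|_{L^\infty}$, and a second application of the theorem gives the claim.
\end{proof}

Let $\zeta_0$ be a Lipschitz function equal to one on the vent and to zero on the gates. At time $T$, the dry volume and the volume lost through the vent are
\[
\Psi=\int\phi(1-\chi(T)),\qquad\Phi=\int_0^T\!\!\int q\cdot\nabla\zeta_0-\int\phi(\chi(T)-\chi_0)\zeta_0.
\]
The second expression is the weak form of $\int_0^T\!\int_{\Gamma_{\rm vent}}q\cdot n$, and by~\eqref{eq:mass} it does not depend on the choice of $\zeta_0$.

\begin{corollary}[Near-sufficiency of constant policies]
\label{cor:const}
Let $\mathcal A\subset\R_+^{n_g}$ be convex, let $a$ be an integrable policy on $[0,T]$ with values in $\mathcal A$, and put $\bar a=\sigma(T)/T$. Then $\bar a\in\mathcal A$, and any fillings from $\chi_0$ driven by $a$ and by $\bar a$ satisfy
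\[
|\Psi_a-\Psi_{\bar a}|+|\Phi_a-\Phi_{\bar a}|\le C(1+|\sigma(T)|)\bigl(\E_a(T)+\E_{\bar a}(T)\bigr).
\]
\end{corollary}

\begin{proof}
Convexity gives $\bar a\in\mathcal A$. Both policies have the same cumulative pressures at time $T$. Estimate~\eqref{eq:main} therefore bounds the difference of the functions $\phi\chi(T)$ in $L^1$, and the difference of the time-integrated fluxes in $L^2$. These control the differences of $\Psi$ and $\Phi$.
\end{proof}

\section{Supporting estimates}
\label{app:aux}

The first lemma is standard (compare~\cite{KS,Rod}). We include a proof for the present boundary conditions.

\begin{lemma}[The obstacle problem]
\label{lem:ref}
Problem~\eqref{eq:ref} has exactly one solution.
\end{lemma}

\begin{proof}
Let $H_k(x)=\min(1,kx_+)$. The equation
\[
\int K\nabla v_k\cdot\nabla w+\int\phi(1-\chi_0)H_k(v_k)w=0,\qquad w\in V_0,
\]
is given by a Lipschitz, strongly monotone operator, so it has a solution $v_k\in V(\sigma)$. Testing with the negative part of $v_k$ and with $v_k-\sum_j\sigma_j\zeta_j$ shows that $v_k\ge0$ and that $(v_k)$ is bounded in $H^1$. Along a subsequence, $v_k\to v$ weakly in $H^1$ and strongly in $L^2$, and $H_k(v_k)\rightharpoonup H$ in $L^2$ with $0\le H\le1$. From $0\le v_k(1-H_k(v_k))\le1/k$ we get $v(1-H)=0$. Thus $(v,\chi_0+(1-\chi_0)H)$ is a solution.

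Two solutions satisfy $(\chi-\chi')(v-v')\ge0$. Testing the difference of their equations with $v-v'$ gives $v=v'$, and then $\chi=\chi'$.
\end{proof}

\begin{lemma}[Pressure estimates]
\label{lem:energy}
For a filling, let $m(\tau)=\int\phi\chi(\tau)$.
\begin{enumerate}
\item[(a)] For a.e.\ $\tau$ the following holds: if $w\in V_0$ and $|w|\le c$ a.e.\ on $\{p(\tau)=0\}$, where $c\ge0$, then $|\int q(\tau)\cdot\nabla w|\le c\,m'(\tau)$.
\item[(b)] We have $p(\tau)\le|a(\tau)|$, $v_\sigma\le|\sigma|$, and $\int_0^t\!\int|\nabla p|^2/|a|\le C(1+|\sigma(t)|)$.
\item[(c)] If $T=1$, $|a|\le1$ and $v=v_{\sigma(1)}$, then for $0<\kappa,\delta\le1$,
\[
\int_0^1\!\!\int(p+\delta)^{\kappa-1}|\nabla p|^2+\int(v+\delta)^{\kappa-1}|\nabla v|^2\le C/\kappa.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $m$ is non-decreasing, so $m'$ exists a.e.\ and $\int_0^Tm'\,d\tau\le|D|$. Let $\tau$ be a Lebesgue point of $q$, viewed as an $L^2$-valued function, at which $m'$ exists and~\eqref{eq:comp} holds. By~\eqref{eq:mass},
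\[
\int q(\tau)\cdot\nabla w=\lim_{h\downarrow0}\frac1h\int\phi\bigl(\chi(\tau+h)-\chi(\tau)\bigr)w.
\]
The increment of $\chi$ is non-negative and vanishes where $p(\tau)>0$. This proves (a).

Taking $w=(p-|a|)_+$ and $c=0$ in (a), and using~\eqref{eq:law}, gives $p\le|a|$. Likewise, $w=(v_\sigma-|\sigma|)_+$ in~\eqref{eq:ref} gives $v_\sigma\le|\sigma|$. Taking $w=p-\sum_ja_j\zeta_j$ in (a) gives
\[
\lambda\|\nabla p\|_{L^2}^2\le|a|m'+C|a|\|\nabla p\|_{L^2}.
\]
Hence $\|\nabla p\|_{L^2}^2\le C|a|(m'+|a|)$, and (b) follows.

For (c), let $g(x)=(x+\delta)^\kappa-\delta^\kappa$, which maps $[0,1]$ into $[0,1]$. Taking $w=g(p)-\sum_jg(a_j)\zeta_j$ in (a) gives
\[
\lambda\kappa\int(p+\delta)^{\kappa-1}|\nabla p|^2\le n_gm'+C\|\nabla p\|_{L^2},
\]
and we integrate in time using (b). Taking $w=g(v)-\sum_jg(\sigma_j)\zeta_j$ in~\eqref{eq:ref} gives the same inequality for $v$, with right-hand side $C+C\|\nabla v\|_{L^2}$. The case $\kappa=1$ shows that $\|\nabla v\|_{L^2}\le C$, and the general case follows.
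\end{proof}

The last lemma says that little of the injected resin lies where the integrated pressure is small. When the source term is bounded below on $\{v>0\}$, such information comes from porosity of the free boundary (compare~\cite{BH}). Here $\phi(1-\chi_0)$ may degenerate arbitrarily, and we adapt the dichotomy of Bourgain~\cite{Bourgain} instead.

We use two classical facts for measurable $K$ satisfying~\eqref{eq:ell}. From here on, until the final paragraph of the proof, constants depend only on $d,\lambda,\Lambda$.

First, weak solutions of $\nabla\cdot(K\nabla v)=f$ with bounded $f$ are continuous. Non-negative solutions in a ball with $f=0$ satisfy Harnack's inequality on the concentric closed ball of half the radius~\cite[Sections 8.8--8.9]{GT}.

Second, the Dirichlet Green function of a ball $B$ of radius $R$ is at most $C|x-x'|^{2-d}$ if $d\ge3$~\cite{GW}, and at most $C\log(4R/|x-x'|)$ if $d=2$~\cite{DK}. Let $f\ge0$ be bounded, let $d\nu=f\,ds$, and let $g\in H^1_0(B)$ solve $-\nabla\cdot(K\nabla g)=f$. By Fubini's theorem these bounds give
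\begin{equation}\label{eq:green}
0\le g(x)\le C\int_0^{4R}\frac{\nu(B\cap B_r(x))}{r^{d-1}}\,dr\qquad\text{for a.e. }x\in B.
\end{equation}

\begin{lemma}[Small level sets]
\label{lem:level}
There is $\alpha=\alpha(d,\lambda,\Lambda)\in(0,1/16]$ with the following property. If $0\le v\in H^1(D)$ solves $\nabla\cdot(K\nabla v)=f$ in $D$, with $0\le f\le1$, then
\[
\int_{\{v\le\delta\}}f\le C(D,\lambda,\Lambda)\,\delta^\alpha,\qquad0<\delta\le1.
\]
\end{lemma}

\begin{proof}
Put $d\nu=f\,ds$ and $E=\{v\le\delta\}$. For an open cube $Q\subset D$ of side $r$, let
\[
\Theta(Q)=\nu(Q)^{1/2}r^{d/2-2\beta}.
\]
We shall find $\beta\in(0,1/8]$ and $C_0$ such that every such cube satisfies
\begin{equation}\label{eq:cube}
\nu(E\cap Q)\le(C_0\delta)^\beta\Theta(Q).
\end{equation}
Write $f_Q=\nu(Q)/r^d\le1$. If $r^2f_Q\le C_0\delta$, then $f_Q^{1/2}\le f_Q^\beta\le(C_0\delta/r^2)^\beta$, and~\eqref{eq:cube} follows from $\nu(Q)=\nu(Q)^{1/2}r^{d/2}f_Q^{1/2}$. This covers all cubes with $r\le\sqrt{C_0\delta}$. By induction over the ranges $r\le2^k\sqrt{C_0\delta}$, it suffices to prove the following claim.

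\emph{If $r^2f_Q>C_0\delta$, then $E\cap Q$ is covered, up to a null set, by countably many subcubes $Q_i$ of side at most $r/2$ with $\sum_i\Theta(Q_i)\le\Theta(Q)$.}

Rescale $Q$ to $(0,1)^d$, and divide $v$ by $r^2f_Q$ and $f$ by $f_Q$. This multiplies $\Theta$ by the same factor on every subcube. We now have $\nu(Q)=\Theta(Q)=1$ and $v<1/C_0$ on $E$. The rescaled $f$ is bounded, and the size of its bound will not be used. Divide $Q$ into cubes $Q'$ of side $h$, where $h$ is a small negative power of two, to be fixed below.

\emph{Case 1: some $Q'$ has $\nu(Q')\notin[h^d/4,4h^d]$.} Then
\begin{equation}\label{eq:case1}
\sum_{Q'}\Theta(Q')=h^{-2\beta}\Bigl(1-\tfrac12\sum_{Q'}\bigl(\nu(Q')^{1/2}-h^{d/2}\bigr)^2\Bigr)\le h^{-2\beta}(1-h^d/8).
\end{equation}

\emph{Case 2: every $Q'$ has $\nu(Q')\in[h^d/4,4h^d]$.} Let $\eta$ be a smooth cut-off equal to one on $[1/4,3/4]^d$ and supported in $Q^\circ=[1/8,7/8]^d$. Testing the equation with $\eta^2v$ gives $\|\eta\nabla v\|_{L^2}\le C\max_{Q^\circ}v$. Testing it with $\eta^2$ then gives
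\[
2^{-d-2}\le\int\eta^2f=-2\int\eta K\nabla v\cdot\nabla\eta\le C\max_{Q^\circ}v.
\]
Thus $v(s_0)\ge c_1>0$ at some $s_0\in Q^\circ$. Let $Q^*$ be one of the cubes $Q'$ whose closure contains $s_0$. Let $B$ be the ball about $s_0$ of radius $R=2\sqrt d\,h$. For small $h$ we have $B\subset Q$, and $\nu(B)\le Ch^d$ because $B$ meets boundedly many cubes $Q'$.

With $g$ as in~\eqref{eq:green}, the function $v+g$ is a non-negative solution of the homogeneous equation in $B$, and is at least $c_1$ at $s_0$. Harnack's inequality gives $v+g\ge2c_2$ on $Q^*$, where $c_2>0$ is independent of $h$. Fix $C_0=1/c_2$. Then $g\ge c_2$ on $E\cap Q^*$.

Take $h$ so small that $4CR<c_2$, with $C$ from~\eqref{eq:green}. For a.e.\ $x\in E\cap Q^*$ there must then be a radius $r_x<4R$ with $\nu(B\cap B_{r_x}(x))>r_x^{d-1}$. Vitali's covering lemma selects disjoint balls of this kind whose fivefold dilates cover almost all of $E\cap Q^*$. Their radii satisfy $\sum r_x^{d-1}\le\nu(B)\le Ch^d$. Cover the part of each dilate lying in $Q^*$ by boundedly many dyadic subcubes of $Q^*$ of side at most $r_x$, and keep only the maximal cubes. We obtain disjoint cubes $Q_i\subset Q^*$, of sides $r_i\le h$, which cover almost all of $E\cap Q^*$ and satisfy $\sum_ir_i^{d-1}\le Ch^d$. For any $\beta\le1/8$, the Cauchy--Schwarz inequality gives
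\[
\sum_i\Theta(Q_i)\le\nu(Q^*)^{1/2}\Bigl(\sum_ir_i^{d-4\beta}\Bigr)^{1/2}\le2h^{d/2}\bigl(Ch^{d+1/2}\bigr)^{1/2}\le Ch^{d+1/4}.
\]
Now fix $h$, independently of $\beta$, so small that this is at most $h^d/4$. By the Cauchy--Schwarz inequality again,
\[
\sum_{Q'\ne Q^*}\Theta(Q')\le h^{-2\beta}(1-h^d)^{1/2}\le h^{-2\beta}(1-h^d/2).
\]
The cubes $Q_i$ and the cubes $Q'\ne Q^*$ together therefore obey the bound in~\eqref{eq:case1}.

Finally, choose $\beta\in(0,1/8]$ so small that $h^{-2\beta}(1-h^d/8)\le1$. The claim holds in both cases, and~\eqref{eq:cube} follows.

To conclude, use a grid of cubes of side $\delta^{1/4}$. By~\eqref{eq:cube} and $f\le1$, each grid cube $Q\subset D$ has $\nu(E\cap Q)\le C\delta^{\beta/2}|Q|$. Up to a null set, the rest of $D$ lies within distance $\sqrt d\,\delta^{1/4}$ of $\partial D$, and so has measure at most $C(D)\delta^{1/4}$. The lemma follows with $\alpha=\beta/2$.
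\end{proof}

\end{document}
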